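# Locally Lifting the Curse of Dimensionality in Every Norm, for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yianilos showed that radius-limited nearest neighbor search takes linear space and about $n^\gamma$ distance computations, with $\gamma<1$ independent of dimension, when the data are uniform in a cube, the distance is Euclidean, and the query is random. We extend this to every norm and every log-concave distribution, with queries that may be chosen after seeing the data.

We assume that the $n$ points are independent samples from a known log-concave density on $\mathbb R^d$, and that every ball of the search radius has probability at most $R^d$ for a constant $R<1$. We also assume $d\ge C_R\log^2 n$, or $d\ge C_R\log n$ for the cube. A randomized structure of linear size then finds all points within the radius with high probability. It uses $O(n^\gamma)$ expected distance computations and $O(\log d)$ convex projections, where $\gamma<1$ depends on $R$ alone.

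For $R<1/2$ every query is allowed. For $1/2\le R<1$ the query must lie in a fixed ellipsoid that holds almost all of the distribution, and all of the cube. As $R\to0$ we obtain $\gamma=O(R)$, which is the optimal order for list-of-points structures of near-linear size.

## 1. Introduction

Yianilos [Yia02] considered $n$ uniform points in $[-1,1]^d$ and a random query within Euclidean distance $2\rho\sqrt d$ of one of them. In an idealized analysis, his aggressively pruned tree computes about $n^\gamma$ distances and succeeds with probability about $p^{\log_2 n}$. Here $p$ is a pruning parameter, and $\gamma<1$ depends only on $\rho$ and $p$. He closed by proposing an extension to other distances and other distributions.

We give such an extension. Let $\mu$ be any log-concave distribution on $\mathbb R^d$, for instance the uniform distribution on a convex body, and let $\|\cdot\|$ be any norm. We measure the search radius $r$ by the probability that it captures, and assume that for a constant $R<1$,
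$$\mu\{x:\|x-z\|\le r\}\le R^d\qquad\text{for all } z\in\mathbb R^d. \tag{1}$$
The basic example is uniform data in the unit ball of an arbitrary norm, with $r=R$. The Euclidean cube satisfies (1) for every $\rho<1/\sqrt{12}$, which includes all the values tabulated in [Yia02].

Our main result, Theorem 3.5, says that (1) suffices once $d\ge C_R\log^2n$, or $d\ge C_R\log n$ for the cube. In linear space, the search finds every point within distance $r$ with probability $1-O(1/n)$. It makes $O(n^\gamma)$ expected distance computations and $O(\log d)$ projections onto the ball of the norm or its polar. Neither $\gamma$ nor the implied constants depend on the dimension, the norm, or the distribution. For $R\ge1/2$ we require the query to be *central*, as defined in Section 2. The range $R<1$ cannot be enlarged, since at $R=1$ one ball can contain the whole dataset.

The Euclidean case has advanced considerably since [Yia02]. Following locality-sensitive hashing [IM98] and its low-space variants [Pan06, Kap15], the optimal hashing trade-offs were found in [ALRW17]; see also [Chr17]. For the cube they give the exponent $12\rho^2$ in near-linear space. McCauley [McC24] lowered the near-linear-space exponents further by function inversion. We recover $12\rho^2$ in Section 4, but claim no new Euclidean exponent.

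Our advance is for general norms, where the known guarantees deteriorate with dimension. For worst-case data, Andoni, Naor, Nikolov, Razenshteyn and Waingarten obtain approximation $O(\log d)$ in the cell-probe model [ANN+18a], and $\exp(\tilde O(\sqrt{\log d}))$ with efficient queries [ANN+18b]. Better factors are known for special families, such as symmetric norms [ANN+17]. In our basic example, approximation $c$ isolates a neighbor only if $cR$ is less than the diameter. The general bounds therefore reach only $R=O(1/\log d)$. We reach every $R<1/2$, and every $R<1$ for central queries.

Several ingredients are borrowed.

- Search through Hölder maps and average-distortion embeddings is developed in [ANN+18b, KNT21, AC21], and Naor's average John theorem [Nao21] is the general embedding result.
- Ellipsoidal coverings transfer lattice algorithms between norms in [DPV11, RV22]. Those algorithms can afford exponentially many translates. Ours uses coverings only in its analysis, together with the slicing theorem of Klartag and Lehec [KL25].
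- Our tree is a variant of spherical filtering [ALRW17, Chr17] that stores each point once, as in [APS20]. Pruning by a quantity accumulated along a path was suggested in [Yia02].

The new step is a dichotomy. If the search ball is very thin in total, projections onto its polar at several scales separate the data. Otherwise the ball can be thickened by a Euclidean ball and remain improbable. In that case the vector from a fixed translate of the ball to a data point correlates with every central query near that point.

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 compares the exponents with those of [Yia02] and with a lower bound. Section 5 lists what remains open.

## 2. Algorithms

Change coordinates affinely so that $\mu$ has mean zero and covariance $I/d$. Write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball, so that $\mathbb E|x|^2=1$. A query is *central* if it lies in $3B$. The cube becomes a subset of $\sqrt3B$, so all of its points are central.

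Rescale the norm so that $r=1$. Let $L$ be its unit ball and $L^\circ$ the polar of $L$. For a closed convex set $K$, let $P_K(y)$ be the point of $K$ nearest to $y$ in Euclidean distance.

We use exact real arithmetic, with elementary functions and Gaussian sampling. Two further operations are counted separately. A *distance computation* evaluates $\|\cdot\|$. A *projection* evaluates $P_K$ for a dilate $K$ of $L$ or $L^\circ$. This is a convex program in $d$ variables that does not involve the dataset.

**2.1. Construction.** We assign a unit vector $a(x)$ to each data point and a unit vector $b(q)$ to a query, in one of two ways. The parameters $t,\kappa,s$ depend only on $R$ and are fixed in the proof of Theorem 3.5.

*The multiscale map.* Let $0<t\le1/32$ and $\kappa\ge40$. For $0\le j\le J=\lceil\log_2d\rceil$ put
$$t_j=t^{2^j},\qquad \Lambda_j=t_j^3/\kappa,\qquad f_j=P_{\Lambda_jL^\circ},\qquad F(x)=\Big(\frac{2\sqrt\kappa}{t_j}f_j(x)\Big)_{j=0}^J .$$
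Draw $m=\lceil4\kappa^2\ln n\rceil$ independent vectors $\omega_i\sim N(0,(2/\kappa)I)$ and form the random Fourier features [RR07]
$$a(x)=b(x)=m^{-1/2}\big(\cos\langle\omega_i,F(x)\rangle,\ \sin\langle\omega_i,F(x)\rangle\big)_{i=1}^m .$$

*The residual map.* Let $v$ minimize the convex function $\mathbb E\,\mathrm{dist}(x-v,L)^2$ over $3B$, where dist is Euclidean. Like the mean and covariance, $v$ does not depend on the data, and we regard it as given. If $\mu$ is centrally symmetric we may take $v=0$. Put
$$\varphi(x)=(x-v)-P_L(x-v).$$
For $x\in2B$ and central $q$ we have $|\varphi(x)|\le5$ and $|q-v|\le6$. So we may define
$$a(x)=\Big(\tfrac{\varphi(x)}5,\ \sqrt{1-\tfrac{|\varphi(x)|^2}{25}},\ 0\Big),\qquad b(q)=\Big(\tfrac{q-v}6,\ 0,\ \sqrt{1-\tfrac{|q-v|^2}{36}}\Big).$$

*The choice.* For the bound $\gamma=O(R)$ we always use the multiscale map. For general $R$ we test whether every data point satisfies $|x|\le2$ and $|\varphi(x)|\ge s$. If so we use the residual map, and otherwise the multiscale map.

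*The tree.* A tree has constant degree $T$ and depth $h=O(\log n)$. Level $l$ has independent standard Gaussian vectors $g_{l,1},\dots,g_{l,T}$, shared by all its nodes. A point $x$ is stored at the leaf $w\in\{1,\dots,T\}^h$ for which each $w_l$ maximizes $\langle g_{l,j},a(x)\rangle$ over $j$. We keep only the Gaussian vectors and the point indices, sorted by their $O(\log n)$-bit leaf labels. The structure is a forest of a constant number of independent trees.

**2.2. Search.** The score of a leaf $w$ is $\sum_l\langle g_{l,w_l},b(q)\rangle$. We visit the leaves whose score is at least a threshold $\ell$, retrieve their points by binary search, and report those within distance $r$ of $q$. A point outside the radius is therefore never reported.

To enumerate these leaves, compute the $Th$ inner products and descend from the root. Prune a node when its accumulated score, plus the largest score available at each remaining level, is less than $\ell$. Every surviving node leads to a visited leaf, so the work is $O(\log n)$ per visited leaf.

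## 3. Analysis

The letters $c,C$, with or without numerical subscripts, denote positive absolute constants. Let $N(K,K')$ be the least number of translates of $K'$ that cover $K$. Put $Q(K)=\sup_z\mu(z+K)$, so that (1) reads $Q(L)\le R^d$. We use three published results.

**Regular ellipsoids** [Pis89]. There is a centered ellipsoid $E$ such that
$$N(L,\lambda E),\ N(E,\lambda L)\le e^{C_1d/\lambda}\qquad\text{for all }\lambda\ge1. \tag{2}$$

**Slicing** [KL25]. A log-concave density on $\mathbb R^k$ with identity covariance is at most $C^k$ everywhere. Marginals of $\mu$ are log-concave, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence the orthogonal projection of $x\sim\mu$ onto a $k$-dimensional subspace falls in a given ellipsoid with semiaxes $b_1,\dots,b_k$ with probability at most
$$(C_2d/k)^{k/2}\,b_1\cdots b_k. \tag{3}$$

**Concentration** [LV18, Theorem 9]. If $g$ is 1-Lipschitz for $|\cdot|$ and $0<\eta\le1$, then
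$$\mu\{g\ge\mathbb Eg+\eta\}\le e^{-c\eta^2D} \tag{4}$$
with $D=\sqrt d$. For the cube one may take $D=d$, because its measure is a Lipschitz image of Gaussian measure [Led01].

We begin with the tree. Its exponent is the known one for spherical filters [ALRW17, Chr17], and we include a proof for this linear-space form.

**Proposition 3.1.** *Fix $0\le\beta<\alpha<1$ and*
$$\gamma>\gamma_0(\alpha,\beta)=\frac{1-\alpha^2}{1-\alpha^2+(\alpha-\beta)^2}.$$
*The parameters of the forest can be chosen so that, for any fixed unit vectors $a_1,\dots,a_n,b$:*

*i) with probability at least $1-1/n$, every $a_i$ with $\langle a_i,b\rangle\ge\alpha$ is retrieved;*

*ii) the expected work spent visiting leaves, and the expected number of retrieved $a_i$ with $\langle a_i,b\rangle\le\beta$, are $O(n^\gamma)$.*

*Proof.* Let $M$ be the expected maximum of $T$ independent standard normals, and put $\chi=2\ln T/M^2$. Then $\chi\ge1$, and $\chi\to1$ as $T\to\infty$. Choose $T$ and $\alpha'\in(\beta,\alpha)$ so that
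$$\gamma'=(\chi-\alpha'^2)/Z<\gamma,\qquad\text{where } Z=\chi-\alpha'^2+(\alpha'-\beta)^2 .$$
Let $h$ be the least integer for which $H=e^{M^2h/2}$ satisfies $H^Z\ge n$. Set $\ell=\alpha'Mh$.

A fixed leaf has score $N(0,h)$, so it is visited with probability at most $H^{-\alpha'^2}$. There are $T^h=H^\chi$ leaves, so $O(n^{\gamma'})$ are visited on average. The gap $\gamma-\gamma'$ absorbs the logarithmic work per leaf.

Suppose $\langle a_i,b\rangle=u$, and split $b$ into components along and orthogonal to $a_i$. The score of the leaf of $a_i$ is distributed as
$$u\sum_{l=1}^h\max_j G_{l,j}+\sqrt{(1-u^2)h}\;G,$$
where $G$ and the $G_{l,j}$ are independent standard normals. This is a $\sqrt h$-Lipschitz function of them, with mean $uMh$. By Gaussian concentration, a point with $u\le\beta$ is retrieved with probability at most $H^{-(\alpha'-\beta)^2}\le n^{\gamma'-1}$. This gives ii).

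Likewise, a point with $u\ge\alpha$ is missed with probability at most $n^{-\xi}$, where $\xi=(\alpha-\alpha')^2/Z$. Taking $\lceil2/\xi\rceil$ trees gives i). □

We turn to the shape of the search ball. Let $\sigma_1,\dots,\sigma_d$ be the semiaxes of $E$, and take coordinates along its axes. Define the *thinness* of $L$ at scale $\delta>0$ by
$$\Theta(\delta)=\frac1d\sum_{i:\ \sigma_i\le\delta}\ln\frac{\delta}{\sigma_i}.$$
A ball of very small probability must be thin. A ball that is not thin can be thickened at little cost.

**Proposition 3.2.** *Assume (1), and put $C_3=34e^{C_1+1}$.*

*i) If $\delta=C_3R\le1$, then $\Theta(\delta)\ge1$.*

*ii) Let $\theta=(1-R)/(2C_1+4)$. If $\Theta(\delta)\le\theta$ and $s=\delta\theta^2/6$, then $Q(L+sB)\le e^{-(1-R)d/2}$.*

*Proof.* Let $I=\{i:\sigma_i<\delta/3\}$. In the coordinates $I$, the ball of radius $\delta/3$ contains the section of $E$. By the usual volume bound it is covered by at most
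$$3^{|I|}\prod_{i\in I}\frac{\delta}{3\sigma_i}\le e^{\Theta(\delta)d}$$
translates of that section. In the other coordinates, the ball of radius $\delta/3$ lies inside $E$. Thus $N(\frac\delta3B,2E)\le e^{\Theta(\delta)d}$, and (2) gives
$$N(\delta B,6\lambda L)\le e^{(\Theta(\delta)+C_1/\lambda)d}\qquad(\lambda\ge1). \tag{5}$$

For i), Markov's inequality gives $\mu(2B)\ge3/4$, and $N(2B,\frac\delta6B)\le(25/\delta)^d$. Taking $\lambda=1$ in (5),
$$3/4\le(25/\delta)^d\,e^{(\Theta(\delta)+C_1)d}R^d .$$
Substituting $\delta=C_3R$ yields $\Theta(\delta)\ge1$.

For ii), take $\lambda=1/\theta$ in (5) and rescale, obtaining $N(sB,\theta L)\le e^{(1+C_1)\theta d}$. A log-concave density does not decrease when a point moves toward a mode. Contracting by the factor $1+\theta$ about a mode therefore shows that $Q((1+\theta)L)\le(1+\theta)^dQ(L)$. Hence
$$Q(L+sB)\le e^{(1+C_1)\theta d}\,Q((1+\theta)L)\le e^{(2+C_1)\theta d}R^d\le e^{-(1-R)d/2}.\qquad\square$$

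The next proposition treats thin balls. The axes of $E$ can have very different lengths, which is why $F$ uses several scales.

**Proposition 3.3.** *i) For all $x,y\in\mathbb R^d$, we have $|F(x)-F(y)|^2\le\|x-y\|$.*

*ii) There is an absolute constant $c_0\le1/32$ with the following property. Let $0<\theta\le1$, $t=c_0\theta^2$ and $\delta=t^5/\kappa$. If $\Theta(\delta)\ge\theta$, then for every $z$,*
$$\mu\{x\in2B:\ |F(x)-z|^2\le4\kappa\}\le e^{-\theta d/80}.$$

*Proof.* Note that $\sum_jt_j\le2t\le1/16$. Convex projections are firmly nonexpansive [Mor65], and $f_j(x)-f_j(y)\in2\Lambda_jL^\circ$. Therefore
$$|f_j(x)-f_j(y)|^2\le\langle f_j(x)-f_j(y),x-y\rangle\le2\Lambda_j\|x-y\|.$$
Multiplying by $4\kappa/t_j^2$ and summing gives at most $8\sum_jt_j\|x-y\|$. This proves i).

For ii), call the set in question $A$. For $x\in A$ put $u_j=x-f_j(x)$. The point $f_j(x)$ maximizes $\langle u_j,\cdot\rangle$ over $\Lambda_jL^\circ$, so
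$$\Lambda_j\|u_j\|=\langle u_j,f_j(x)\rangle\le\tfrac14|u_j+f_j(x)|^2\le1 .$$
Thus $u_j\in\kappa t_j^{-3}L$. By (2), this body is covered by at most $e^{C_1t_jd}$ translates of $\kappa t_j^{-4}E$. Classify the points of $A$ by recording, for each $j$, the first translate that contains $u_j$. There are at most $e^{2C_1td}$ classes.

Let $x,x'$ be in one class, and put $y=x-x'$. Since $|F(x)-F(x')|\le4\sqrt\kappa$, we have $|f_j(x)-f_j(x')|\le2t_j$. Hence, for every $j$,
$$y\in2t_jB+2\kappa t_j^{-4}E .$$
Let $I_j=\{i:\kappa\sigma_i\le t_j^5\}$. The restriction of $y$ to the coordinates $I_j$ then has length at most $4t_j$.

The sets $I_j$ decrease with $j$, and $I_0=\{i:\sigma_i\le\delta\}$ has some size $k\ge1$. For $i\in I_0$ put $\tau_i=t_j$, where $j\le J$ is the largest index with $i\in I_j$. Then
$$\sum_{i\in I_0}\frac{y_i^2}{\tau_i}\le\sum_j\frac{(4t_j)^2}{t_j}\le1 .$$
So the projection of a class onto the coordinates $I_0$ lies in an ellipsoid with semiaxes $\sqrt{\tau_i}$. By (3) and $\tau_i\le t$, the probability of the class is at most
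$$\big(C_2\sqrt t\,d/k\big)^{k/2}\prod_{i\in I_0}\tau_i^{1/4}\le e^{C_2\sqrt t\,d}\prod_{i\in I_0}\tau_i^{1/4}.$$

The last product is at most $e^{-\theta d/40}$. If some $\tau_i$ equals $t_J$, this follows from $t_J\le e^{-d}$. Otherwise the maximality of $j$ gives $\tau_i^{10}<\kappa\sigma_i\le\sigma_i/\delta$ for every $i\in I_0$, and the product is at most $e^{-\Theta(\delta)d/40}$.

Summing over the classes,
$$\mu(A)\le\exp\big((2C_1t+C_2\sqrt t-\theta/40)\,d\big).$$
This is at most $e^{-\theta d/80}$ when $c_0$ is small enough. □

For the remaining balls we use the residual map. We need one elementary observation. Suppose vectors $y_i$ have length at most 3 and pairwise inner products at most $\eta^2/2$. Then
$$\#\{i:\langle y_i,b\rangle>\eta\}\le18/\eta^2\qquad\text{for every } b\in B. \tag{6}$$
Indeed, the sum of $k$ such vectors has squared length at least $k^2\eta^2$ and at most $9k+k^2\eta^2/2$.

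**Proposition 3.4.** *i) If $\|x-q\|\le1$, then $\langle\varphi(x),q-v\rangle\ge|\varphi(x)|^2$.*

*ii) Let $0<s\le1$. Except with probability $2n^2e^{-cs^8D}$ over the data, every central $q$ has only $O(s^{-4})$ data points $x$ with $\langle\varphi(x),q-v\rangle>s^2/2$.*

*Proof.* Let $p=P_L(x-v)$. Since $x-q\in L$, we have $\langle\varphi(x),x-q-p\rangle\le0$. Also $x-q-p=\varphi(x)-(q-v)$. This proves i).

The function minimized by $v$ has gradient $-2\,\mathbb E\varphi$ at $v$. Optimality over $3B$ gives
$$\langle\mathbb E\varphi,q-v\rangle\le0\qquad\text{for every central } q.$$
Put $\bar\varphi=\varphi-\mathbb E\varphi$ and $\eta=s^2/12$. Each point counted in ii) then satisfies $\langle\bar\varphi(x),(q-v)/6\rangle>\eta$.

The map $\varphi$ is 1-Lipschitz, so $|\bar\varphi(x')|\le\mathbb E|x'-x|\le3$ for $x'\in2B$. For such an $x'$, the function $x\mapsto\langle\bar\varphi(x),\bar\varphi(x')\rangle$ is 3-Lipschitz with mean zero. By (4), it exceeds $\eta^2/2$ with probability at most $e^{-cs^8D}$. Also by (4), a point lies outside $2B$ with probability at most $e^{-cD}$. A union bound over points and pairs lets us apply (6). □

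We can now state the main result. Its implied constants depend only on $R$.

**Theorem 3.5.** *There are absolute constants $c,C,R_0>0$, and for each $0<R<1$ a constant $C_R$, for which the following holds. Let $\mu$ be a log-concave density on $\mathbb R^d$, and let a norm and a radius $r$ satisfy (1). Draw $n$ independent points from $\mu$. Assume that $d\ge C_R\log^2n$, or that $\mu$ is uniform on a cube and $d\ge C_R\log n$. Consider any one of the following cases:*

*i) $R\le R_0$, all queries are allowed, and $\gamma=CR\le1/2$;*

*ii) $R<1$, central queries are allowed, and $\gamma=1-c(1-R)^{48}$;*

*iii) $R<1/2$, all queries are allowed, and $\gamma=1-c(1-2R)^{48}$.*

*Put $\Delta=d\log d\log n$. There is a randomized structure occupying $O(n+\Delta)$ words beyond the data, built with $O(n\log d)$ projections and $O(n\Delta)$ arithmetic operations. With probability $1-O(1/n)$, the dataset is such that for every allowed query the search*

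- *reports exactly the data points within distance $r$, with probability $1-O(1/n)$;*
- *uses $O(n^\gamma)$ expected distance computations, $O(\log d)$ projections, and $O(n^\gamma+\Delta)$ expected arithmetic operations.*

*The last probability and the expectations are over the random choices of the construction. The query may depend on the data, but not on those choices.*

*Proof.* The parameters chosen below depend only on $R$. So we can take $C_R$ large enough that each of $e^{-cD}$, $e^{-cs^8D}$, $e^{-\theta d/80}$ and $e^{-(1-R)d/2}$ is at most $n^{-3}$. In particular we may assume that all the data lie in $2B$. Evaluating $a$ or $b$, with its inner products, takes $O(\log d)$ projections and $O(\Delta)$ operations. The space and construction bounds follow from Section 2.

*The multiscale map.* Suppose that the hypotheses of Proposition 3.3 ii) hold. Apply it with $z$ equal to the image of another data point. With probability $1-O(1/n)$, all pairs of data points satisfy $|F(x)-F(x')|^2>4\kappa$. Then, for every $q$, all data points but at most one have $|F(x)-F(q)|^2>\kappa$. A point within the radius has $|F(x)-F(q)|^2\le1$.

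The inner product $\langle a(x),b(q)\rangle$ is an average of $m$ independent variables in $[-1,1]$, each with mean $\exp(-|F(x)-F(q)|^2/\kappa)$. Fix $q$. By Hoeffding's inequality, all $n$ averages are within $1/\kappa$ of their means, except with probability $2/n$. That exception adds only $O(1)$ to the expected number of retrieved points.

Proposition 3.1 now applies with $\alpha=1-2/\kappa$ and $\beta=1/2$. Since $\kappa\ge40$,
$$\gamma_0(\alpha,\beta)\le\frac{4/\kappa}{0.45^2}<\frac{20}\kappa .$$
So the multiscale map achieves the exponent $20/\kappa$ for all queries.

*Case i).* Take $\theta=1$, $t=c_0$, $\delta=C_3R$ and $\kappa=t^5/\delta$. Put $R_0=c_0^5/(40C_3)$, so that $\kappa\ge40$ and $\delta\le1$. Proposition 3.2 i) gives $\Theta(\delta)\ge1$. The exponent is therefore $20/\kappa=20C_3c_0^{-5}R$.

*Case ii).* Take
$$\theta=\frac{1-R}{2C_1+4},\qquad t=c_0\theta^2,\qquad\kappa=40,\qquad\delta=\frac{t^5}{40},\qquad s=\frac{\delta\theta^2}6 .$$
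Then $s$ is an absolute multiple of $(1-R)^{12}$. We may assume that the conclusion of Proposition 3.4 ii) holds.

Suppose the data pass the test of Section 2.1, so that the residual map is used. By Proposition 3.4, every point within the radius has $\langle a(x),b(q)\rangle\ge\alpha:=s^2/30$, and all but $O(1)$ data points have $\langle a(x),b(q)\rangle\le\alpha/2$. Since $\gamma_0(\alpha,\alpha/2)<1-\alpha^2/4$, Proposition 3.1 gives the exponent $1-\alpha^2/4=1-c(1-R)^{48}$.

It remains to consider a failed test. If $\Theta(\delta)\ge\theta$, the multiscale map achieves the exponent $1/2$, which is smaller. If $\Theta(\delta)<\theta$, note that a point with $|\varphi(x)|<s$ lies in $v+L+sB$. By Proposition 3.2 ii), this set has probability at most $n^{-3}$. So the test then fails with probability only $O(1/n)$.

*Case iii).* The contraction used in Proposition 3.2 gives $Q(2L)\le(2R)^d$. Build the structure of case ii) for $2L$. Given $q$, compute $q'=q-P_L(q)$, which is the Euclidean-shortest point of $q+L$.

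If a data point $x$ lies in $q+L$, then $|q'|\le|x|\le2$ and $x\in q'+2L$. So we report nothing if $|q'|>2$. Otherwise we search with the central query $q'$ and keep the points that lie in $q+L$. □

The analysis also has a geometric consequence. Let $\mu$ be uniform on the unit ball $K$ of any norm, and take $L=R_0K$ with the parameters of case i). Then $|F(x)-F(y)|^2\le\|x-y\|_K/R_0$ everywhere. Two independent points satisfy $|F(x)-F(y)|^2>160$ with probability at least $3/4-e^{-d/80}$, while $\|x-y\|_K\le2$. So for large $d$, the metric $\|x-y\|_K^{1/2}$ embeds in Hilbert space with constant average distortion with respect to $\mu$. For arbitrary measures the sharp bound has order $\sqrt{\log d}$ [Nao21].

## 4. Comparisons

The constants in Theorem 3.5 are large. In the original Euclidean setting neither map is needed, and the same tree attains the exponent of [ALRW17].

**Proposition 4.1.** *Let the data be uniform in $[-1,1]^d$, with Euclidean radius $2\rho\sqrt d$, and fix $\gamma$ with $12\rho^2<\gamma<1$. If $d\ge C_{\rho,\gamma}\log n$, the conclusions of Theorem 3.5 hold for all queries with this $\gamma$. The implied constants depend on $\rho$ and $\gamma$.*

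*Proof.* In our coordinates the Euclidean radius is $r'=\sqrt{12}\,\rho<1$. Fix a small $\eta>0$. By Hoeffding's inequality, with probability $1-O(1/n)$ all data points have length at least $1-\eta$ and pairwise inner products at most $\eta^2/2$. The query $q=0$ then has no neighbor.

For other queries take $a(x)=x/|x|$ and $b(q)=q/|q|$. If $|x-q|\le r'$, the angle between $x$ and $q$ is acute, with sine at most $r'/(1-\eta)$. By (6), all but $O(1)$ data points have $\langle a(x),b(q)\rangle\le\eta/(1-\eta)$. Apply Proposition 3.1 with $1-\alpha^2=r'^2/(1-\eta)^2$ and $\beta=\eta/(1-\eta)$. As $\eta\to0$, the value $\gamma_0$ tends to $12\rho^2$. □

| $\rho$ | [Yia02], $p=0.99$ | [Yia02], $p=0.9999$ | $12\rho^2$ |
|---|---|---|---|
| 0.05 | 0.393 | 0.566 | 0.03 |
| 0.10 | 0.660 | 0.850 | 0.12 |
| 0.15 | 0.826 | 0.961 | 0.27 |
| 0.20 | 0.921 | 0.993 | 0.48 |

*Table 1. Search exponents for the Euclidean cube.*

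The Euclidean exponent is quadratic in the radius, while Theorem 3.5 i) is linear in $R$. We show that this difference is forced in the list-of-points model of [ALRW17].

Such a structure is a random countable family of pairs of measurable sets $(A_i,W_i)$, chosen independently of the data. List $i$ holds the data points in $A_i$. A query $q$ reads every list with $q\in W_i$, paying one unit per list and one per entry. The *replication* of the structure is $\mathbb E\sum_i\mu(A_i)$. Our structure in case i) has this form, with constant replication. The proof below follows the hypercontractive method of [ALRW17, AK20].

**Proposition 4.2.** *Fix an even $k\ge6$. Let the data be uniform in $[-1,1]^d$, with $\ell_1$ radius $2d/k$. Then (1) holds with $R=2e/k$.*

*Suppose a list-of-points structure has replication $n^{o(1)}$. Suppose also that for every pair $x,q$ within the radius, with probability at least $1/2$ some $i$ has $x\in A_i$ and $q\in W_i$. Then there is a way to generate a query from one data point so that its expected cost is at least $n^{R/22-o(1)}$.*

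*Proof.* The ball has volume $(4d/k)^d/d!\le(4e/k)^d$, which gives (1).

Divide $[-1,1]$ into $k$ equal intervals. Generate $q$ from the first data point $x$, independently in each coordinate. With probability $1/k$ write 0, and otherwise write the midpoint of the interval containing that coordinate of $x$. Then $\mathbb E\|x-q\|_1\le d/k$. So with probability at least $1/4$, the query reads a list containing $x$.

Put $(Ug)(q)=\mathbb E[g(x)\mid q]$. For $w\in(1,2]$, define $u$ by $u-1=(1-\frac1{2k})(w-1)$. Fix $w$ so close to 1 that
$$\frac{u(u-1)}{w(w-1)}\,k^{u-w}\ge1-\frac1k. \tag{7}$$
We claim that $\|Ug\|_{L_w}\le\|g\|_{L_u}$ for $g\ge0$.

Since $u\le w$, this inequality tensorizes by Minkowski's inequality, and it suffices to treat $d=1$. Averaging $g$ on each interval preserves $Ug$ and does not increase $\|g\|_{L_u}$. So assume that $g$ is constant on each interval and that $\mathbb Eg=1$. Then $g\le k$.

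Let $\psi_u(y)=y^u-1-u(y-1)$, and define $\psi_w$ likewise. By (7), $\psi_u''\ge(1-1/k)\psi_w''$ on $(0,k]$. Both functions vanish at 1 together with their first derivatives, so $\psi_u\ge(1-1/k)\psi_w$ on $[0,k]$. Hence
$$\mathbb E(Ug)^w=1+(1-\tfrac1k)(\mathbb Eg^w-1)\le\mathbb Eg^u\le(\mathbb Eg^u)^{w/u},$$
which proves the claim.

Let $m_i=\mu(A_i)$ and $\nu_i=\Pr_q[q\in W_i]$. The claim and Hölder's inequality give
$$\Pr_{x,q}[x\in A_i,\ q\in W_i]\le m_i^{1/u}\nu_i^{1-1/w}.$$
The expected cost $S$ is at least $\mathbb E\sum_i\nu_i$. It is also at least $(n-1)\,\mathbb E\sum_im_i\nu_i$, because the other data points are independent of $q$. A second use of Hölder's inequality gives
$$\frac14\le\Big(\mathbb E\sum m_i\Big)^{\frac1w}\Big(\mathbb E\sum\nu_i\Big)^{1-\frac1u}\Big(\mathbb E\sum m_i\nu_i\Big)^{\frac1u-\frac1w}\le n^{o(1)}\,S^{1-\frac1w}\,n^{\frac1w-\frac1u}.$$
Thus $S\ge n^{1/(2ku)-o(1)}$, and $1/(2ku)\ge1/(4k)>R/22$. □

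## 5. Concluding Remarks

The dimensional invariance found in [Yia02] needs neither the cube nor Euclidean distance. For log-concave data in sufficiently high dimension, it follows from the search ball having exponentially small probability, subject to the restriction on queries when $R\ge1/2$.

Three questions remain. The first is whether noncentral queries can be allowed for $1/2\le R<1$. The second is whether the power 48, which we have not optimized, and the large constants can be reduced enough to make the general method practical. The third is whether (1) can be replaced by the assumption that $r$ is a small constant fraction of the typical distance between a data point and its nearest neighbor.
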